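# Purified-Output Control versus Arbitrary Linear Feedback: Sharp Bounds on the Order of the Control Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal, Boyd and Nemirovski [1] proved that, for a stable discrete time plant, the transfer function produced by a stabilizing static output feedback is a limit of transfer functions produced by purified-output-based control laws of growing order $k$. The order needed depends on the feedback and admits no uniform bound. We show that frequency-domain *performance* can nevertheless be reproduced at a uniform rate. Fix a stable plant, finitely many rationally weighted and possibly band-limited $H_\infty$ criteria, and $c>\pi^4/8$. For all large $k$, every stabilizing linear time invariant feedback, whatever its dimension and stability margin, is matched in all criteria at once by a law of order $k$, up to the factor $1+c/\ln^2k$ and an additive term decaying as a power of $k$. No rank conditions are needed. In the worst case over plants, criteria and dynamic feedbacks, both the rate and the constant $\pi^4/8$ are exact. For full-band criteria satisfying the standard rank conditions the rate improves to $k^{-2}$, which is also exact.

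## 1 Introduction

The plant studied in this paper is

$$x_{t+1}=Ax_t+Bu_t+Rd_t,\qquad y_t=Cx_t+Dd_t, \tag{1.1}$$

with real matrices, state $x_t$, control $u_t$, output $y_t$ and disturbance $d_t$. Following [1, 2], we run the model $\widehat x_{t+1}=A\widehat x_t+Bu_t$, $\widehat x_0=0$, alongside the plant and form the *purified outputs* $v_t=y_t-C\widehat x_t$. A *law of order $k$* is a rule

$$u_t=\sum_{s=0}^{k-1}H_sv_{t-s}. \tag{1.2}$$

It is shown in [1] that weighted $H_\infty$ constraints on given frequency bands are semidefinite-representable in $H_0,\dots,H_{k-1}$. The restriction to laws (1.2) is justified by [1, Proposition 2]: if $A$ and $A+BKC$ are stable, the transfer function of the loop closed by $u_t=Ky_t$ can be approximated within any $\epsilon$ by a law of some order. That order is unspecified and depends on $K$. Thus infeasibility of the semidefinite program at a given order says nothing about what feedback could achieve.

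The laws (1.2) are the finite impulse response instances of the Youla parameterization [3], and their approximating power has been studied in several settings. In multiobjective $H_2/H_\infty$ design, the finite-dimensional optimal values converge to the true one [4, 5]. Dynamic feedback is treated in [6], with an error governed by the decay of the closed loop impulse response. The geometric bound of system level synthesis [7] involves the decay constants of the optimal closed loop. The bound $O(n^{-1/2})$ for approximation with $n$ simple poles [8] has a constant depending on the poles and partial fraction coefficients of that loop. In online control, [9] dispenses with decay assumptions, but keeps the entire disturbance history. We know of no earlier bound for the general constraints of [1] that is uniform in the feedback.

Here we find the exact worst-case bound of this kind for stable plants. Proposition 1, our main result, says that the relative loss caused by the restriction to order $k$ is asymptotically at most $\pi^4/(8\ln^2k)$, apart from a much smaller additive term. This holds uniformly over stabilizing linear time invariant feedbacks. Proposition 2 gives the rate $k^{-2}$ for full-band criteria under rank conditions. The examples of Section 5, which use dynamic feedback, show that neither bound can be improved.

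Several ingredients are classical. Analytic cut-off functions with values near $[0,1]$ are a known tool in uniform algebras (see, e.g., [10]), and smoothing by positive kernels goes back to Fejér and Jackson. The logarithmic lower bound exploits the crowding of conformal maps onto thin domains [11, 12]. Scalar polynomials with range in a prescribed domain are studied in [13].

## 2 Control laws and design criteria

As in [1], we work under

> **Assumption A** *All eigenvalues of $A$ lie in the open unit disk.*

We write transfer functions in the delay variable $\zeta=1/z$. The unit circle is $\mathbf T$, the closed unit disk is $\mathbf D$, and $\imath=\sqrt{-1}$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$, and $\zeta_\theta=\zeta\exp\{\imath\theta\}$.

A *stabilizing feedback* is a real, causal, finite-dimensional linear time invariant controller $u=K(\zeta)y$ for which the closed loop matrix is stable. Let $T_0=\zeta C(I-\zeta A)^{-1}B$. Since $y=T_0u+v$, such a feedback acts as

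$$u=Qv,\qquad Q=K(I-T_0K)^{-1}.$$

The matrix $Q$ is the closed loop transfer function from measurement noise to control. Hence it belongs to the set $\mathcal Q$ of real rational matrices without poles in $\mathbf D$. Conversely, for $Q\in\mathcal Q$ the rule $u=Q(y-C\widehat x)$ is a stabilizing feedback. The laws of order $k$ correspond to the set $\mathcal Q_k\subset\mathcal Q$ of polynomials of degree less than $k$.

The transfer function from $d$ to $[x;u]$ is $\mathcal H[Q]=T_1+T_2QT_3$, where

$$T_1=\begin{bmatrix}\zeta(I-\zeta A)^{-1}R\\0\end{bmatrix},\quad T_2=\begin{bmatrix}\zeta(I-\zeta A)^{-1}B\\I\end{bmatrix},\quad T_3=D+\zeta C(I-\zeta A)^{-1}R.$$

The specifications [1, (3.13)] are upper bounds on the *criteria*

$$J_i(Q)=\max_{\zeta\in\Delta_i}\|W_i(\zeta)-M_i(\zeta)\mathcal H[Q](\zeta)N_i(\zeta)\|,\qquad i=1,\dots,m. \tag{2.3}$$

The weights $W_i,M_i,N_i$ are rational matrices without poles on $\mathbf T$. Each *band* $\Delta_i$ is a closed arc, possibly a single point or all of $\mathbf T$.

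Uniformity in the feedback is impossible if one insists on approximating $\mathcal H[Q]$ itself. Take the scalar plant $x_{t+1}=u_t-d_t$, $y_t=x_t+d_t$, with $u_t=Ky_t$ and $0<K<1$. The transfer function from $d$ to $u$ is $K(1-\zeta)/(1-K\zeta)$. It is bounded by 1 and tends to 1 on $\mathbf T\setminus\{1\}$ as $K\to1$. Laws of a fixed order $k$ give polynomials of degree at most $k$ vanishing at 1. If these were accurate within $1/2$ for all $K$, a limit polynomial would vanish at 1 and be within $1/2$ of 1 on the rest of $\mathbf T$, which is absurd. We therefore compare the values of the criteria.

## 3 Comparison with arbitrary stabilizing feedback

How much performance is lost by searching over $\mathcal Q_k$ instead of $\mathcal Q$? Informally, *the relative loss is at most about $\pi^4/(8\ln^2k)$, in all criteria at once and for all feedbacks at once.*

**Proposition 1** *For every $c>\pi^4/8$ there is $\alpha>0$, depending only on $c$, with the following property. Given a plant satisfying Assumption A and criteria (2.3), there is $k_0$ such that for every $k\ge k_0$ and every $Q\in\mathcal Q$, some $P\in\mathcal Q_k$ satisfies*

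$$J_i(P)\le\Big(1+\frac{c}{\ln^2k}\Big)J_i(Q)+k^{-\alpha}\Big(1+\max_jJ_j(Q)\Big),\qquad i=1,\dots,m. \tag{3.4}$$

*The threshold $k_0$ depends on $c$, the plant and the criteria, but not on $Q$.*

In particular, if some stabilizing feedback meets the specifications $J_i\le\tau_i$, then the specifications $J_i\le(1+\epsilon)\tau_i$ are met by a law of order

$$k=\exp\Big\{\frac{\pi^2+o(1)}{\sqrt{8\epsilon}}\Big\},\qquad\epsilon\to0,$$

uniformly for $\tau$ in compact subsets of $(0,\infty)^m$. Infeasibility of the relaxed semidefinite program at this order therefore rules out all stabilizing feedbacks.

The conclusion of [1, Proposition 2] can be retained along with (3.4). Fix $Q$, and let $\Gamma\supset\mathbf D$ be a closed Jordan domain containing no poles of $Q,T_1,T_2,T_3$. By the Bernstein–Walsh theorem, polynomials of degree less than $k$ approximate $Q$ on $\Gamma$ with geometrically decreasing error. They can be taken real when $\Gamma$ is symmetric about the real axis; otherwise one allows complex coefficients, as the proof in [1] does. For large $k$ they satisfy (3.4). Using them from that point on gives one sequence that satisfies (3.4) for all $k\ge k_0$ and whose transfer functions converge to $\mathcal H[Q]$ uniformly on $\Gamma$.

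The rest of this section proves Proposition 1. The difficulty is that the criteria need not bound $Q$. They may ignore different components on different bands, and they may lose rank at isolated frequencies.

### 3.1 Reformulation

Listing the entries of $Q$ in a vector $q$, we have

$$J_i(q)=\max_{\zeta\in\Delta_i}\|a_i(\zeta)+L_i(\zeta)q(\zeta)\|,$$

where $a_i$ and the linear maps $L_i$ are rational in $\zeta$ and have no poles on $\mathbf T$.

Put $q^\#(\zeta)=\overline{q(\bar\zeta)}$. The functions $q\mapsto J_i(q^\#)$ have the same form, with reflected bands, and agree with $J_i$ on real $q$. Append them to the list. If a complex polynomial $P$ satisfies (3.4) for the enlarged list, then by convexity the real polynomial $(P+P^\#)/2$ satisfies it for the original one. So we may use complex coefficients.

Fix $\beta\in(0,1/7)$. In this section the constants in $O(\cdot)$, and the meaning of "large $n$", depend only on $\beta$, the plant and the criteria. It suffices to prove:

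(!) *For all large $n$ and every $q$ holomorphic near $\mathbf D$, there is a polynomial $P$ of degree $O(n)$ such that*

$$J_i(P)\le\gamma_n\tau_i+O(\sigma n^{-\beta})\quad\text{for all } i,$$

*where*

$$\tau_i=J_i(q),\qquad\sigma=1+\max_i\tau_i,\qquad\gamma_n=\cosh\frac{\pi^2}{2(1-7\beta)\ln n}.$$

Indeed, choose $\beta$ with $\pi^4/(8(1-7\beta)^2)<c$, and let $n$ be the integer part of a small fixed multiple of $k$. Then (!) gives (3.4) with $\alpha=\beta/2$.

Let $E\subset\mathbf T$ be a finite set of at least two points containing the endpoints of all bands. We call the components of $\mathbf T\setminus E$ *cells*, and write $\varrho(\zeta)$ for the arc distance from $\zeta$ to $E$. A cell $\Omega$ is either contained in a given band or disjoint from it. Let $L_\Omega$ be the matrix obtained by stacking the $L_i$ with $\Omega\subset\Delta_i$, or a zero row if there are none. Let $V_\Omega$ be its row space over the field $\mathbf C(\zeta)$, and put

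$$V=\bigcap_\Omega V_\Omega,\qquad r=\dim V.$$

Enlarging $E$ does not change $V$.

By the Smith normal form, $V$ is spanned by the first $r$ rows of a unimodular polynomial matrix. We use this matrix to change the variable $q$, which alters degrees only by $O(1)$. Thus we may assume that $V$ is spanned by the first $r$ coordinate rows. The first $r$ entries of a vector will be called its *head*. Empty matrix blocks are allowed below.

### 3.2 Two lemmas

The first lemma provides coordinates in which one can average over frequencies with a small *relative* error, even close to $E$.

**Lemma 1** *After enlarging $E$, one can assign to each cell $\Omega$ a rational matrix $Z_\Omega$ without poles on $\mathbf T$ and a rational matrix $Y_\Omega$ without poles on $\mathbf T\setminus E$, so that:*

(a) *The first $r$ rows of $Z_\Omega$ and $Y_\Omega$ are $[Z,0]$ and $[Z^{-1},0]$. Here $Z$ is a polynomial matrix, independent of $\Omega$ and nonsingular on $\mathbf C\setminus E$.*

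(b) *$|Z_\Omega(\zeta)v|\le O(1)|L_\Omega(\zeta)v|$ for all $\zeta\in\Omega$ and all vectors $v$.*

(c) *For $\zeta\in\Omega$, $|\theta|\le\varrho(\zeta)/2$ and all $v$,*

$$|L_\Omega(\zeta)Y_\Omega(\zeta)Z_\Omega(\zeta_\theta)v-L_\Omega(\zeta_\theta)v|\le O(1)\frac{|\theta|}{\varrho(\zeta)}\,|L_\Omega(\zeta_\theta)v|.$$

**Proof.** The rational functions without poles on $\mathbf T$ form a principal ideal domain. Let $\mathcal M$ be the module over this ring generated by the rows of $L_\Omega$. Its submodule $\mathcal M\cap V$ has rank $r$ and a torsion-free quotient. So a basis of $\mathcal M\cap V$ extends to a basis of $\mathcal M$, whose rows form a matrix

$$B_\Omega=\begin{bmatrix}S_\Omega&0\\X_\Omega&\widetilde X_\Omega\end{bmatrix}.$$

Over $\mathbf C(\zeta)$, the $r\times r$ block $S_\Omega$ is invertible and $\widetilde X_\Omega$ has full row rank. Fix a rational right inverse $\widetilde X_\Omega^+$. We have $L_\Omega=U_\Omega B_\Omega$, where $U_\Omega$ has a left inverse over the ring. Hence $U_\Omega$ is bounded and injective everywhere on $\mathbf T$. Add to $E$ the poles on $\mathbf T$ of all $S_\Omega^{-1}$ and $\widetilde X_\Omega^+$. New cells inherit the matrices of the cells containing them.

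Call an invertible rational matrix *diagonal at $e$* if it equals $U\Lambda$, where $U$ is holomorphic and nonsingular at $e$ and $\Lambda$ is rational and diagonal. This property survives right multiplication by $I+\Xi$ when $\Xi$ vanishes to sufficiently high order at $e$, because

$$U\Lambda(I+\Xi)=U(I+\Lambda\Xi\Lambda^{-1})\Lambda.$$

We claim that there is a rational $Z_0$, with determinant 1 and finite poles only in $E$, such that each $S_\Omega Z_0^{-1}$ is diagonal at both endpoints of $\Omega$.

Let $\Omega,\Omega'$ be the cells adjacent to $e\in E$. Write the Smith–McMillan form $S_{\Omega'}S_\Omega^{-1}=U_1\Lambda U_2$, with $U_1,U_2$ unimodular. Put $Z_e=\Lambda_0U_2S_\Omega$, where the rational diagonal matrix $\Lambda_0$ is chosen to make $\det Z_e=1$. Then

$$S_\Omega Z_e^{-1}=U_2^{-1}\Lambda_0^{-1},\qquad S_{\Omega'}Z_e^{-1}=U_1\Lambda\Lambda_0^{-1}$$

are both diagonal at $e$.

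We combine the $Z_e$ by the usual strong approximation argument. Over $\mathbf C(\zeta)$, the matrix $Z_e$ is a product of matrices each differing from $I$ in one off-diagonal entry. By Hermite interpolation, replace each such entry by a rational function that has no finite pole except possibly $e$, agrees with the entry to high order at $e$, and vanishes to high order on $E\setminus\{e\}$. Let $Z_0$ be the product over $e$ of the resulting matrices. The pole orders of all factors are fixed. So $Z_eZ_0^{-1}-I$ can be made to vanish at $e$ to any prescribed order, for all $e$ at once. This proves the claim.

Let $s(\zeta)=\prod_{e\in E}(1-\zeta\bar e)$. Let $Z$ be $Z_0$ times a power of $s$ so large that $Z$ is polynomial and no $ZS_\Omega^{-1}$ has poles on $\mathbf T$. Set

$$Z_\Omega=\begin{bmatrix}Z&0\\X_\Omega&\widetilde X_\Omega\end{bmatrix},\qquad Y_\Omega=\begin{bmatrix}Z^{-1}&0\\-\widetilde X_\Omega^+X_\Omega Z^{-1}&\widetilde X_\Omega^+\end{bmatrix}.$$

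Then (a) holds, and (b) follows from $Z_\Omega=\mathrm{Diag}\{ZS_\Omega^{-1},I\}B_\Omega$.

For (c), put $G=U_\Omega\mathrm{Diag}\{S_\Omega Z^{-1},I\}$. We have $L_\Omega=GZ_\Omega$ and $Z_\Omega Y_\Omega=I$, so $L_\Omega Y_\Omega=G$. The columns $g_l$ of $G$ satisfy

$$\sum_l|g_l(\zeta)|\,|x_l|\le O(1)|G(\zeta)x|\qquad\text{for all }\zeta\in\Omega\text{ and all }x. \tag{3.5}$$

On compact subsets of $\Omega$ this holds by injectivity of $G$. Near an endpoint it holds because $G$ is a bounded, uniformly injective matrix times a diagonal one.

Each $g_l$ is rational and has neither zeros nor poles in $\Omega$, so $|g_l'|\le O(1)|g_l|/\varrho$ there. By Gronwall's inequality,

$$|g_l(\zeta)-g_l(\zeta_\theta)|\le O(1)\frac{|\theta|}{\varrho(\zeta)}|g_l(\zeta_\theta)|\qquad\text{for }|\theta|\le\varrho(\zeta)/2.$$

Applying (3.5) at $\zeta_\theta$ with $x=Z_\Omega(\zeta_\theta)v$ gives (c). □

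The second lemma shows that, as far as the criteria are concerned, causality restricts only the head.

**Lemma 2** *Let $F$ be a vector trigonometric polynomial of degree at most $n$, $n\ge1$, whose head contains no negative powers of $\zeta$. There is an algebraic polynomial $P$ of degree $O(n)$ such that, for every $i$,*

$$\|L_i(P-F)\|\le O(2^{-n})\max_{\mathbf T}|F|\quad\text{on }\Delta_i.$$

**Proof.** It suffices to treat $F=g\mathbf e$, where $|g|\le1$ on $\mathbf T$ and $\mathbf e$ is a coordinate vector with zero head. Over $\mathbf C(\zeta)$, the sum of the kernels of the $L_\Omega$ is the annihilator of $V$, so it contains $\mathbf e$. Clearing denominators gives

$$\zeta^a\varphi\,\mathbf e=\sum_\Omega w_\Omega,\qquad L_\Omega w_\Omega\equiv0,$$

with an integer $a\ge0$, polynomial vectors $w_\Omega$, and a scalar polynomial $\varphi$ with $\varphi(0)\ne0$.

Let $t$ be the Taylor polynomial of degree $n-1$ of $\zeta^ng/\varphi$ at 0. Cauchy's estimates give $|t|\le M^n$ on $\mathbf T$ for a constant $M\ge1$. The difference $g-\zeta^{-n}\varphi t$ is an algebraic polynomial of degree $O(n)$. So it remains to approximate each term $\zeta^{-l}tw_\Omega$, where $l=n+a$.

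By Runge's theorem there is a fixed polynomial $h$ with $h(0)=1$ and $|h|\le1/(16M)$ on the proper arc $\mathbf T\setminus\Omega$. The polynomial

$$b=\sum_{j=0}^{l}\binom{2l}{j}h^j(1-h)^{2l-j}$$

is divisible by $\zeta^l$. On $\mathbf T\setminus\Omega$ it satisfies $|1-b|\le4^l(16M)^{-l}2^l=(2M)^{-l}$.

Replace $\zeta^{-l}tw_\Omega$ by $\zeta^{-l}btw_\Omega$, a polynomial of degree $O(n)$. Outside $\Omega$ the error is $O(2^{-n})$. If $\Delta_i$ meets $\Omega$, then $L_i$ annihilates the error identically. □

### 3.3 Proof of (!)

We use the scales

$$\eta=n^{-\beta},\qquad\mu=\frac1{n\eta},\qquad\lambda=\frac{\mu}{\eta^2},\qquad\delta=\frac\lambda\eta.$$

Thus $\ln(\eta^3/\delta)=(1-7\beta)\ln n>0$.

**Step 1: A polynomial that is good near $E$.** For $e\in E$, take the least-norm solution $v$ of the equations $L_i(e)v=L_i(e)q(e)$, over all $i$ with $e\in\Delta_i$. Its norm is $O(\sigma)$. Let $q_0$ be the Lagrange polynomial interpolating these vectors on $E$, and let $f=q-q_0$. The coefficients of $q_0$ are $O(\sigma)$. Since the bands are closed,

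$$\|a_i+L_iq_0\|\le\tau_i+O(\sigma\varrho)\ \text{ on }\Delta_i,\qquad|L_\Omega f|=O(\sigma)\ \text{ on }\Omega. \tag{3.6}$$

**Step 2: Passing analytically from $q$ to $q_0$.** Define, near $\mathbf D$,

$$w(\zeta)=\frac{\pi}{\ln(\eta^3/\delta)}\sum_{e\in E}\log\frac{1-\zeta\bar e+\eta^2}{1-\zeta\bar e+\delta/\eta},\qquad\psi=\cos^2(w/2).$$

In each fraction, the numerator and denominator have positive real parts and equal imaginary parts. So each logarithm has imaginary part at most $\pi/2$ in modulus. On $\mathbf T$, the logarithm is $O(\eta)$ at distance at least $\eta$ from $e$, and it is $\ln(\eta^3/\delta)+O(\eta)$ at distance at most $\delta$ from $e$. For large $n$, at most one $e$ is within $\eta$ of a given point.

Using $|\cos(w/2)|^2+|\sin(w/2)|^2=\cosh(\operatorname{Im}w)$, we obtain on $\mathbf T$

$$|\psi|+|1-\psi|\le\gamma_n+O(\eta),\qquad\psi=\begin{cases}1+O(\eta),&\varrho\ge\eta,\\O(\eta),&\varrho\le\delta.\end{cases} \tag{3.7}$$

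In particular $|1-\psi|\varrho=O(\eta)$. Hence the function

$$\Psi_i=a_i+L_i(q_0+\psi f)=\psi\,(a_i+L_iq)+(1-\psi)(a_i+L_iq_0)$$

satisfies

$$\|\Psi_i\|\le\gamma_n\tau_i+O(\sigma\eta)\quad\text{on }\Delta_i. \tag{3.8}$$

**Step 3: Smoothing.** Let $x_\Omega$ be the function $\psi Z_\Omega f$ on $\mathbf T$, with the entries outside the head set to zero off $\Omega$. By Lemma 1(a), its head does not depend on $\Omega$ and is holomorphic near $\mathbf D$. By Lemma 1(b), applied on every cell, $|x_\Omega|=O(\sigma)$ on all of $\mathbf T$.

Fix a smooth probability density $\kappa$ supported in $[-1,1]$. Fix integers $p,\nu\ge0$ such that no $s^pY_\Omega$ has poles on $\mathbf T$ and $\beta(\nu-1)\ge p+1$. Put

$$\chi(\zeta)=\prod_{e\in E}\Big(\frac{1-\zeta\bar e}{1+\lambda-\zeta\bar e}\Big)^{p+\nu+1}.$$

In the $\lambda/2$-neighbourhood of $\mathbf T$, each denominator has modulus at least $\lambda/2$ and each fraction has modulus at most 3. So $\chi Y_\Omega$ is holomorphic there, with norm $O(\lambda^{-p})=O(n^p)$. On $\mathbf T$ we also have

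$$|\chi|\le1,\qquad|1-\chi|=O(\lambda/\varrho),\qquad\|\chi Y_\Omega\|\le O(n^p)(\varrho/\lambda)^{\nu+1}. \tag{3.9}$$

Define $F=0$ on $E$, and

$$F(\zeta)=\chi(\zeta)Y_\Omega(\zeta)\int x_\Omega(\zeta_{\mu\theta})\kappa(\theta)\,d\theta,\qquad\zeta\in\Omega.$$

We claim that

$$\|a_i+L_i(q_0+F)\|\le\gamma_n\tau_i+O(\sigma\eta)\quad\text{on }\Delta_i. \tag{3.10}$$

If $\varrho(\zeta)\le\lambda\eta$, then (3.9) gives $|F(\zeta)|=O(\sigma n^p\eta^{\nu+1})=O(\sigma\eta)$, and (3.10) follows from (3.6).

Now let $\zeta\in\Omega\subset\Delta_i$ and $\varrho(\zeta)>\lambda\eta$. Then $\mu<\eta\varrho(\zeta)$, so the averaging stays in $\Omega$. Lemma 1(c) and (3.6) give

$$L_i(\zeta)F(\zeta)=\chi(\zeta)\int(\psi L_if)(\zeta_{\mu\theta})\kappa(\theta)\,d\theta+O(\sigma\eta).$$

The factor $\chi(\zeta)$ can be dropped at the cost of $O(\sigma\eta)$. Indeed, if $\varrho(\zeta)\ge\delta/2$, then $1-\chi(\zeta)=O(\eta)$ and the integral is $O(\sigma)$. If $\varrho(\zeta)<\delta/2$, the integral is itself $O(\sigma\eta)$ by (3.7).

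Since $a_i+L_iq_0$ has Lipschitz constant $O(\sigma)$ and $\mu\le\eta$, we conclude that

$$[a_i+L_i(q_0+F)](\zeta)=\int\Psi_i(\zeta_{\mu\theta})\kappa(\theta)\,d\theta+O(\sigma\eta).$$

Now (3.10) follows from (3.8).

**Step 4: Truncation.** On each cell, $F$ is the restriction of a smooth function on $\mathbf T$ with zeros of order at least $\nu+1$ on $E$. So $F\in C^\nu(\mathbf T)$. The $j$-th derivative of $\chi Y_\Omega$ is $O(n^p\lambda^{-j})$ by Cauchy's estimates, and that of the averaged $x_\Omega$ is $O(\sigma\mu^{-j})$. Therefore $|F^{(\nu)}|=O(\sigma n^p\mu^{-\nu})$, and the Fourier sum $F_n$ of degree $n$ satisfies

$$|F-F_n|=O(\sigma n^p\mu^{-\nu}n^{1-\nu})=O(\sigma n^{p+1}\eta^\nu)=O(\sigma\eta).$$

By Lemma 1(a), the head of $F$ is $\chi Z^{-1}$ times an average of rotations of one function holomorphic near $\mathbf D$. The matrix $\chi Z^{-1}$ has no poles in $\mathbf D$. So the head of $F_n$ contains no negative powers.

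Lemma 2 now replaces $F_n$ by an algebraic polynomial of degree $O(n)$, changing the criteria by $O(\sigma n^p2^{-n})=O(\sigma\eta)$. Adding $q_0$ and using (3.10) proves (!), and with it Proposition 1. □

## 4 Accounting for regularity

The logarithm in Proposition 1 arises at the exceptional set $E$. Call a criterion (2.3) *regular* if $\Delta_i=\mathbf T$ and, everywhere on $\mathbf T$, the matrix $M_iT_2$ has full column rank and $T_3N_i$ has full row rank. For such criteria it is enough to taper the impulse response of $Q$.

Let $\kappa_k$ be a Jackson kernel: an even, nonnegative trigonometric polynomial of degree less than $k$, with

$$\int_{-\pi}^{\pi}\kappa_k\,d\theta=1,\qquad\int_{-\pi}^{\pi}\theta^2\kappa_k\,d\theta=O(k^{-2}).$$

**Proposition 2** *Under Assumption A, let $Q\in\mathcal Q$ and $P(\zeta)=\int_{-\pi}^{\pi}Q(\zeta_\theta)\kappa_k(\theta)\,d\theta$. Then $P\in\mathcal Q_k$, and every regular criterion satisfies*

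$$J_i(P)\le J_i(Q)+O(k^{-2})(1+J_i(Q)),$$

*with a constant depending only on the plant and that criterion.*

**Proof.** The inclusion $P\in\mathcal Q_k$ follows by integrating the Taylor series of $Q$. Write the criterion as $\max_{\mathbf T}\|a+MQN\|$, with $M$ injective and $N$ surjective on $\mathbf T$. Fix $\zeta\in\mathbf T$, and let the subscript $\theta$ denote evaluation at $\zeta_\theta$. With $\dagger$ denoting the pseudoinverse, put

$$U(\theta)=I+(M_0-M_\theta)M_\theta^\dagger,\qquad V(\theta)=I+N_\theta^\dagger(N_0-N_\theta).$$

These matrices are smooth in $(\zeta,\theta)$, do not depend on $Q$, and equal $I$ at $\theta=0$. Since $UM_\theta=M_0$ and $N_\theta V=N_0$,

$$a_0+M_0Q_\theta N_0=U(a+MQN)_\theta V+(a_0-Ua_\theta V).$$

For unit vectors $u,v$ it follows that

$$\operatorname{Re}u^*(a_0+M_0Q_\theta N_0)v\le\tfrac12J_i(Q)\big(|U^*u|^2+|Vv|^2\big)+\operatorname{Re}u^*(a_0-Ua_\theta V)v.$$

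The right side equals $J_i(Q)$ at $\theta=0$, and its second derivative in $\theta$ is $O(1+J_i(Q))$. Integrate against $\kappa_k$. The linear Taylor term disappears because $\kappa_k$ is even. Maximizing over $u,v,\zeta$ completes the proof. □

## 5 Sharpness of the bounds

Both examples use the stable plant

$$x_{t+1}=u_t,\qquad y_t=x_t+d_t, \tag{5.11}$$

for which the transfer function from $d$ to $u$ is $Q$. We write $\|\cdot\|_\infty$ for the maximum of the norm over $\mathbf T$.

### 5.1 Example 1: The constant $\pi^4/8$

**Proposition 3** *Let $0<c<\pi^4/8$. For the plant (5.11) in dimension 4, there are finitely many criteria (2.3), with real weights and all bands equal to $\mathbf T$, and a number $c_0>0$, with the following property. For every large $k$ there is $Q\in\mathcal Q$ such that $c_0\le J_i(Q)\le2$ for all $i$, and*

$$\max_i\frac{J_i(P)}{J_i(Q)}>1+\frac c{\ln^2k}\qquad\text{for every }P\in\mathcal Q_k.$$

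Since $k^{-\alpha}=o(\ln^{-2}k)$, Proposition 1 fails for every $c<\pi^4/8$, whatever $\alpha>0$ is chosen. The feedback here is dynamic and depends on $k$. We do not claim sharpness within the smaller class of static feedbacks.

**Proof.** Choose an integer $\ell\ge2$ and a number $b$ such that

$$\sqrt{2c}<b<\pi\arcsin(1/a),\qquad a=1+1/\ell.$$

This is possible because $\sqrt{2c}<\pi^2/2$. Put $h=b/\ln k$.

Let $[Q_1,Q_2]$ be the first two rows of $Q$, split into $2\times2$ blocks, and set

$$X=(1-\zeta)Q_1+Q_2,\qquad S=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

We use the following criteria, which do not depend on $k$, together with target values $\tau_i$:

$$\begin{array}{ll}\|X+(j/\ell)S\|_\infty,\quad j=\pm1,\dots,\pm\ell,\qquad&\text{target }\sqrt{h^2+j^2/\ell^2},\\[3pt]\|Q_2+I\|_\infty,&\text{target }1-h,\\[3pt]\|\tfrac12(1-\zeta)(X-I)\|_\infty,&\text{target }1-h.\end{array} \tag{5.12}$$

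**Step 1: Feedback can approach the targets.** The functions $((1-\zeta)/2)^{1/n}$ are uniform limits on $\mathbf D$ of real polynomials vanishing at 1. Hence there are real polynomials $g_n$ with $g_n(1)=0$ such that, uniformly on $\mathbf D$,

$$\operatorname{dist}(g_n,[0,1])\to0,\qquad(1-\zeta)(g_n-1)\to0.$$

Take $Q_2=-hI$ and the polynomial $Q_1=2hg_nI/(1-\zeta)$, and let the other rows of $Q$ vanish. Then $X=h(2g_n-1)I$, and all criteria converge to their targets as $n\to\infty$. Fix such a $Q$ with $\tau_i/2\le J_i(Q)\le(1+h^3)\tau_i$. For large $k$ these values lie in $[1/(2\ell),2]$.

Since $b^2>2c$, we have $(1+c/\ln^2k)(1+h^3)\le\sqrt{1+h^2}$ for large $k$. It therefore suffices to show that, for large $k$, no $P\in\mathcal Q_k$ satisfies

$$J_i(P)\le\sqrt{1+h^2}\,\tau_i\quad\text{for all }i. \tag{5.13}$$

**Step 2: A law satisfying (5.13) maps the disk into a thin ellipse.** Form $X$ from such a $P$. Let $v$ be a unit vector with $Sv=\imath v$, and let $F=v^*Xv/h$. This is a scalar polynomial of degree at most $k$.

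Write its value at a point of $\mathbf D$ as $\xi+\imath h\omega$, with $\xi,\omega$ real. The first line of (5.12) and the maximum principle give, for each $t=j/\ell$,

$$|hF+\imath t|^2\le(1+h^2)(h^2+t^2),\qquad\text{whence}\qquad\xi^2+2t\omega\le1+h^2+t^2.$$

Taking $t=\pm1$ gives $|\omega|\le1+h^2/2$. For small $h$, some admissible $t$ is then within $1/\ell$ of $\omega$. With this $t$,

$$\xi^2+\omega^2\le1+h^2+(\omega-t)^2\le1+h^2+\ell^{-2}<a^2.$$

So $F/a$ takes values in the open ellipse with semi-axes $1$ and $h$. This ellipse avoids the cuts of the principal arcsine and lies inside the ellipse with semi-axes $\cosh h$ and $\sinh h$. Hence $w=\arcsin(F/a)$ is holomorphic in the disk, with $|\operatorname{Im}w|<h$. The Schwarz–Pick lemma for a strip yields

$$|w'(\zeta)|\le\frac{4h}{\pi(1-|\zeta|^2)}. \tag{5.14}$$

**Step 3: The ellipse is too long to be traversed.** The second line of (5.12), evaluated at $\zeta=1$, gives $\operatorname{Re}F(1)\le-1+O(h)$. Bernstein's inequality gives $|F'|\le ka$ on $\mathbf D$. Therefore

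$$\operatorname{Re}F(\zeta_+)\le-1+O(h),\qquad\zeta_+=1-h/k.$$

The third line gives $\operatorname{Re}F\ge1-O(h)$ on the arc of length $2h$ centred at $-1$. Seen from $\zeta_-=-1+h^2$, the rest of the circle has harmonic measure $O(h)$. Since $|F|\le a$, we get

$$\operatorname{Re}F(\zeta_-)\ge1-O(h).$$

Now $\operatorname{Re}(F/a)=\sin(\operatorname{Re}w)\cosh(\operatorname{Im}w)$. Integrating (5.14) from $\zeta_-$ to $\zeta_+$, we find

$$2\arcsin(1/a)-o(1)\le|w(\zeta_+)-w(\zeta_-)|\le\frac{2h}{\pi}\ln\frac{4k}{h^3}=\frac{2b}{\pi}+o(1).$$

For large $k$ this contradicts the choice of $b$. □

### 5.2 Example 2: The rate $k^{-2}$

In the regular case, a single design problem shows that the rate is exact.

**Proposition 4** *For the scalar plant (5.11), let $J(Q)$ be the larger of the two regular criteria $\|Q+\frac3{5\zeta}\pm\sqrt3\|_\infty$. Then $\inf_{\mathcal Q}J=2$, and there is $c_1>0$ such that*

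$$\inf_{\mathcal Q_k}J\ge2+c_1k^{-2}\quad\text{for all large }k.$$

**Proof.** The function $\Phi(\zeta)=\cot(\frac53\arctan\zeta)$ maps the open disk conformally onto the exterior of the lens

$$\{w:|w-\sqrt3|\le2,\ |w+\sqrt3|\le2\}.$$

Indeed, the cotangent maps the lines with real part $\pm5\pi/12$ onto the circular arcs joining $\imath$ to $-\imath$ through $\pm(2-\sqrt3)$. The function $\Phi-3/(5\zeta)$ is holomorphic in the open disk, continuous on $\mathbf D$, and has real coefficients. Approximating it by real polynomials gives $\inf_{\mathcal Q}J\le2$.

Let $P\in\mathcal Q$ and $J(P)=2+\epsilon$. Put

$$\Xi=P+\frac3{5\zeta}-\Phi,\qquad G=-\frac1{\zeta\Phi'}.$$

The function $G$ vanishes at 0. Its only singularities in $\mathbf D$ are at $\pm\imath$, and are of order $2/3$. So $G$ belongs to the Hardy space $H^1$.

On $\mathbf T\setminus\{\pm\imath\}$ we have $G=|G|\bar{\mathbf n}$, where $\mathbf n$ is the outer unit normal to the lens at $\Phi(\zeta)$. Thus $\mathbf n=(\Phi-w_0)/2$ for the appropriate centre $w_0=\pm\sqrt3$, and

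$$\operatorname{Re}(\Xi\bar{\mathbf n})=\operatorname{Re}\Big[\Big(P+\frac3{5\zeta}-w_0\Big)\bar{\mathbf n}\Big]-2\le\epsilon.$$

So $\operatorname{Re}(\Xi G)\le\epsilon|G|$, while $\Xi G$ has mean zero. It follows that $\epsilon\ge0$, which proves $\inf_{\mathcal Q}J=2$. It also follows that $\operatorname{Re}(\Xi G)$ has $L_1$ norm $O(\epsilon)$. Hence all Taylor coefficients of $\Xi G$ are $O(\epsilon)$.

The odd function $\Phi-3/(5\zeta)$ extends holomorphically to the plane slit along the imaginary axis beyond $\pm\imath$. Near $\imath$,

$$\Phi(\zeta)=-\imath-2\imath\big((1+\imath\zeta)/2\big)^{5/3}+O(|1+\imath\zeta|^{8/3}).$$

By singularity analysis [14], a local term $(1-\zeta/\zeta_0)^{5/3}$ contributes asymptotically $\zeta_0^{-j}j^{-8/3}/\Gamma(-5/3)$ to the $j$-th coefficient, and the displayed remainder contributes $O(j^{-11/3})$. The coefficients $\Phi_j$ thus vanish for even $j$ and satisfy $\imath^j\Phi_j\sim c_2j^{-8/3}$ for odd $j$, with $c_2\ne0$.

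Now let $P\in\mathcal Q_k$, so that $\Xi_j=-\Phi_j$ for $j\ge k$. Let $\mathcal F_k(\theta)=\sum_{|l|<k}(1-|l|/k)e^{\imath l\theta}$ be the Fejér kernel, and put $g(\theta)=\mathcal F_k(\theta)/G(\imath e^{\imath\theta})$. Then

$$\sum_{j=k}^{3k}\Big(1-\frac{|j-2k|}{k}\Big)\imath^j\Xi_j=\frac1{2\pi}\int_{-\pi}^{\pi}(\Xi G)(\imath e^{\imath\theta})\,e^{-2\imath k\theta}g(\theta)\,d\theta. \tag{5.15}$$

For large $k$, the left side has modulus at least a positive constant times $k^{-5/3}$. The right side has modulus at most $O(\epsilon)\sum_l|\widehat g_l|$, where $\widehat g_l$ are the Fourier coefficients of $g$.

To bound this sum, we use

$$\mathcal F_k(\theta)=O\Big(\frac{k}{1+k^2\theta^2}\Big),\qquad\mathcal F_k'(\theta)=O\Big(\frac{k^2}{1+k^2\theta^2}\Big),\qquad|\theta|\le\pi.$$

Also, $1/G(\imath e^{\imath\theta})$ is $O(|\sin\theta|^{2/3})$ and has derivative $O(|\sin\theta|^{-1/3})$. These estimates give $\|g\|_{L_2}=O(k^{-1/6})$ and $\|g'\|_{L_2}=O(k^{5/6})$. Splitting the sum at $|l|=k$ and applying the Cauchy–Schwarz inequality,

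$$\sum_l|\widehat g_l|=O\big(k^{1/2}\|g\|_{L_2}+k^{-1/2}\|g'\|_{L_2}\big)=O(k^{1/3}).$$

Substitution in (5.15) gives $\epsilon\ge c_1k^{-2}$. □
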